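# THE WORST-CASE LENGTH OF THE CENTRAL TRAJECTORY OF A WELL-CONDITIONED SEMIDEFINITE PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor in the exponent, how long the primal central trajectory of a semidefinite program in matrices of order $n$ can be. For feasible and well-posed data $d$, the part of the trajectory with barrier parameter at most $\mu_0$ has Euclidean length at most $2^{O(n^2)}\mathcal K(d,\mu_0)$, where $\mathcal K$ is the condition measure of Nunez and Freund. For linear programs the factor is $2^{O(n)}$. Our main result is that the exponent $n^2$ is attained by well-conditioned instances. For every large $n$ we construct data of norm one, with Renegar condition number at most $3\sqrt n$, whose trajectory has length $2^{\Omega(n^2)}$ on $0<\mu\le 1/n$. A single diagonal entry of the central solution rises and falls by a constant factor that many times. The construction uses coefficients of doubly exponential range, and almost all of the oscillation occurs, necessarily, at doubly exponentially small values of $\mu$.

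**Key words.** semidefinite programming, central trajectory, arc length, condition numbers, interior-point methods

**AMS subject classifications.** 90C22, 90C31, 90C51

## 1. Introduction.

We consider the semidefinite program $P(d):\min\{C\bullet X: AX=b,\ X\succeq0\}$, with data $d=(A,b,C)$ and matrices of order $n$. Its central trajectory consists of the minimizers $X(d,\mu)$ of $C\bullet X-\mu\ln\det X$ over the feasible region, for $\mu>0$. Nunez and Freund [13] showed that Renegar's condition number $\mathcal C(d)$ controls the size of these minimizers, their distance from the boundary, and their sensitivity to changes in $d$ and $\mu$. All of their bounds are polynomial in $\mathcal C(d)$ and the dimensions.

Their bound on the speed of the trajectory [13, Theorem 3.3] is of order $\mu^{-2}$, and so it cannot be integrated down to $\mu=0$. This suggests a global question. *How far can the central solution of a well-conditioned semidefinite program travel on its way to the optimal set?*

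The answer is $2^{\Theta(n^2)}$. In Theorem 3.1 we bound the length of the trajectory on $(0,\mu_0]$ by $2^{O(n^2)}$ times the condition measure $\mathcal K(d,\mu_0)$ of [13]. For diagonal data, that is, for linear programming (LP), the factor drops to $2^{O(n)}$. These bounds use standard tools. Our main result, Theorem 3.2, gives instances with $\|d\|=1$ and $\mathcal C(d)\le3\sqrt n$ whose trajectories have length $2^{\Omega(n^2)}$ on $(0,1/n]$. Hence the length admits no bound of the kind obtained in [13] for other quantities. Moreover, the exponent is governed by the number of entries of $X$, although the barrier parameter of the cone and the number of eigenvalues are only $n$.

The construction encodes a binary counter with $k^2$ digits in a linear matrix inequality of order $O(k)$. There is no room for a separate inequality for each digit. Instead, one matrix block carries out $k^2$ approximate scalar multiplications, and the accuracy of all of them depends on a single quantity that acts as a weighted variance. A continuity argument shows that this variance is small near each of the $2^{k^2}$ states of the counter. Each state then produces an approximate corner in a projection of the feasible region, and each corner forces one oscillation of the trajectory.

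**Literature review.** The condition number is due to Renegar [14]. Condition-based bounds for the central trajectory were given in [12] for LP and in [13] for semidefinite programming. The semidefinite trajectory is an algebraic curve and converges as $\mu\to0$; see Halická, de Klerk, and Roos [9]. For general smooth convex programs, Gilbert, Gonzaga, and Karas [8] constructed central paths of infinite variation.

The closest lower bounds concern LP. Deza, Nematollahi, and Terlaky [5] made the central path visit neighborhoods of all vertices of a Klee–Minty cube by adding exponentially many redundant inequalities. Allamigeon, Benchimol, Gaubert, and Joswig [1] constructed linear programs with $n$ inequalities whose central paths have total curvature $2^{\Omega(n)}$. Allamigeon, Gaubert, and Vandame [2] obtained exponential iteration lower bounds for arbitrary self-concordant barriers. We take from [1] the idea of using widely separated scales to create many breakpoints in logarithmic coordinates. A curve of total curvature $\kappa$ in a ball of radius $R$ has length at most $R(\kappa+2)$, by integration by parts. A lower bound on length is therefore also one on curvature, but the converse fails. We know of no earlier lower bound on length that is superexponential in $n$, and Theorem 3.1 rules one out for well-conditioned linear programs.

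Our upper bound follows the method of Dedieu, Malajovich, and Shub [4], who combined integral geometry with the multihomogeneous Bézout theorem. The degree of the semidefinite central curve is studied in [3, 10]. Fawzi and Safey El Din [7] showed that convex bodies described by matrices of order $n$ can have algebraic degree $2^{\Omega(n^2)}$. High degree alone does not force a real curve to be long.

Two further ideas are borrowed. Proposition 5.1 is a variant of Strassen's degeneration of $k\times k$ matrix multiplication to $\Omega(k^2)$ independent scalar products [15]. Rescaling at a central point to improve the condition number is a familiar form of preconditioning; compare Epelman and Freund [6].

## 2. Notation, definitions, and preliminaries.

**2.1. Matrices and data instances.** Let $\mathcal S_n$ be the space of real symmetric matrices of order $n$, and let $N:=n(n+1)/2$ be its dimension. We write $U\bullet V$ for the trace inner product and $\|\cdot\|$ for the Frobenius or Euclidean norm. For a vector $v$, let $|v|_{\max}:=\max_l|v_l|$.

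In a data instance $d=(A,b,C)$, the operator $A:\mathcal S_n\to\Re^m$ is given by $(AX)_i=A_i\bullet X$. Its adjoint is $A^T[y]=\sum_i y_iA_i$, and $\|A\|$ is its operator norm. We set $\|d\|:=\max\{\|A\|,\|b\|,\|C\|\}$. The instance is *diagonal* if $A_1,\dots,A_m$ and $C$ are diagonal.

**2.2. Condition measures.** Let $\mathcal F$ be the set of instances for which $P(d)$ and its dual $\max\{b^Ty:A^T[y]+S=C,\ S\succeq0\}$ are both feasible. For $d\in\mathrm{Int}(\mathcal F)$, let $\rho(d)$ be the distance from $d$ to the boundary of $\mathcal F$, and define

$$\mathcal C(d):=\frac{\|d\|}{\rho(d)},\qquad \mathcal K(d,\mu):=\mathcal C(d)^2+\frac{\mu n}{\rho(d)}.$$

For such $d$, the operator $A$ has rank $m$, and for each $\mu>0$ the system

$$AX=b,\qquad A^T[y]+S=C,\qquad XS=\mu I,\qquad X\succ0 \tag{1}$$

has a unique solution. This solution is analytic in $\mu$, and its first component is $X(d,\mu)$. A dot denotes differentiation with respect to $\mu$.

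PROPOSITION 2.1 (see [13, Theorem 3.1]). *If $d\in\mathrm{Int}(\mathcal F)$ and $\mu>0$, then $\|X(d,\mu)\|\le\mathcal K(d,\mu)$.*

The proof in [13] applies to every $m\le N$. Our examples will have the following normal form.

PROPOSITION 2.2. *Let $E:=I/\sqrt n$, let $A_1,\dots,A_m$ be orthonormal, and let $d=(A,AE,E)$. Then $d\in\mathrm{Int}(\mathcal F)$, and*

$$\|d\|=1,\qquad \mathcal C(d)\le3\sqrt n,\qquad \mathcal K(d,1/n)\le12n.$$

*Proof.* We have $\|A\|=\|E\|=1$ and $\|AE\|\le1$, so $\|d\|=1$. Let $\delta:=\|\Delta d\|<1/(3\sqrt n)$. The smallest singular value of $(A+\Delta A)^T$ is at least $1-\delta$. Hence the equation $(A+\Delta A)U=\Delta b-\Delta A\,E$ has a solution with

$$\|U\|\le\frac{2\delta}{1-\delta}\le3\delta<\frac1{\sqrt n}.$$

Then $E+U\succ0$ is primal feasible for $d+\Delta d$. Also $y=0$ is dual feasible, because $E+\Delta C\succ0$. Thus $\rho(d)\ge1/(3\sqrt n)$, which gives the remaining claims. ∎

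**2.3. Length and the primal share of the gap.** For $d\in\mathrm{Int}(\mathcal F)$, define

$$\ell(d,\mu_0):=\int_0^{\mu_0}\|\dot X(d,\mu)\|\,d\mu,\qquad \theta(d,\mu):=\frac{C\bullet X(d,\mu)-z^*(d)}{n\mu},$$

where $z^*(d)$ is the optimal value of $P(d)$. The duality gap at a solution of (1) is $n\mu$, so $\theta(d,\mu)\in[0,1]$ is the fraction of that gap due to the primal solution.

## 3. Statement of main results.

We begin with the upper bounds, which are proved in section 4.

THEOREM 3.1. *Let $d\in\mathrm{Int}(\mathcal F)$ and $\mu_0>0$. Then*

$$\ell(d,\mu_0)\le2N\binom{N-1}{m}\mathcal K(d,\mu_0)\le N2^N\mathcal K(d,\mu_0). \tag{2}$$

*If $d$ is diagonal, then (2) holds with $n$ in place of $N$. Furthermore, for $0<\bar\mu<\mu_0$,*

$$\int_{\bar\mu}^{\mu_0}\|\dot X(d,\mu)\|\,d\mu\le\sqrt n\,\mathcal K(d,\mu_0)\ln\frac{\mu_0}{\bar\mu}. \tag{3}$$

The next theorem shows that the exponent in (2) has the correct order, even for well-conditioned trace minimization problems. It is proved in section 5.

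THEOREM 3.2. *Let $n\ge221$ and $k:=\lfloor(n-41)/180\rfloor$. There is an instance $d\in\mathrm{Int}(\mathcal F)$ of order $n$ with*

$$C=I/\sqrt n,\qquad\|d\|=1,\qquad\mathcal C(d)\le3\sqrt n,\qquad\mathcal K(d,1/n)\le12n,$$

*and there are parameters $1/n=\mu_1>\mu_2>\dots>\mu_J>0$, where $J=2^{k^2+1}$, such that*

$$\sqrt n\,X(d,\mu_j)_{nn}\le\tfrac32\quad\text{and}\quad\theta(d,\mu_j)<\tfrac13\qquad\text{for odd }j,$$

$$\sqrt n\,X(d,\mu_j)_{nn}\ge2\quad\text{and}\quad\theta(d,\mu_j)>\tfrac23\qquad\text{for even }j.$$

*In particular,*

$$\ell(d,1/n)\ge\frac{2^{k^2}}{2\sqrt n}. \tag{4}$$

Let $\Lambda(n)$ be the supremum of $\ell(d,\mu_0)/\mathcal K(d,\mu_0)$ over all $m$, all instances $d\in\mathrm{Int}(\mathcal F)$ of order $n$, and all $\mu_0>0$. The two theorems give the following corollary at once.

COROLLARY 3.1. *As $n\to\infty$,*

$$\left(180^{-2}-o(1)\right)n^2\le\log_2\Lambda(n)\le\left(\tfrac12+o(1)\right)n^2.$$

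*The corresponding supremum over diagonal instances is at most $n2^n$.*

We have not tried to optimize the constant $180$, and we do not determine the best constant in the exponent.

The instances of Theorem 3.2 have real data, obtained by normalizing a system whose coefficients range over doubly exponential magnitudes. We make no claim for data of polynomial bit size. Also, by (3), the trajectory of such an instance has length at most $12n^{3/2}\ln(1/\bar\mu)$ on $[\bar\mu,1/n]$. Almost all of the length in (4) must therefore accumulate where $\ln(1/\mu)=2^{\Omega(n^2)}$. The theorem describes the whole trajectory and does not conflict with the usual iteration bounds at a prescribed accuracy.

## 4. Proof of the upper bounds.

We first record the standard fact that the symmetrized optimality conditions are nonsingular on the trajectory.

PROPOSITION 4.1. *Let $(X,y,S)$ solve (1). Suppose that $A\,\delta X=0$, $\delta S=-A^T[\delta y]$, and*

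$$\delta X\,S+S\,\delta X+X\,\delta S+\delta S\,X=2\,\delta\mu\,I.$$

*Then $(\delta X,\delta y)=\delta\mu\,(\dot X,\dot y)$.*

*Proof.* The derivative of the trajectory solves these equations with $\delta\mu=1$, so it suffices to treat $\delta\mu=0$. Choose an orthonormal basis in which $X=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. Since $S=\mu X^{-1}$, the displayed equation gives $\delta S_{ij}=-\mu\,\delta X_{ij}/(\lambda_i\lambda_j)$. The first two equations give $\delta X\bullet\delta S=0$. Hence $\delta X=\delta S=0$, and $\delta y=0$ because $A$ has rank $m$. ∎

*Proof of Theorem 3.1.* Fix $H\in\mathcal S_n$ with $\|H\|=1$, and let $\phi(\mu):=H\bullet X(d,\mu)$. Suppose that $\phi$ is not constant. Then $H$ is not in the range of $A^T$. Since $\phi$ is analytic, all but countably many $\eta\in\Re$ are regular values of $\phi$. Fix such an $\eta$.

Let $X$ range over the affine space $\{AX=b,\ H\bullet X=\eta\}$, which has dimension $N-m-1$. Let $y$ range over $\Re^m$, and put $S=C-A^T[y]$. The requirement that the traceless part of $XS+SX$ vanish consists of $N-1$ equations, each affine in $X$ and affine in $y$.

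Every $\mu$ with $\phi(\mu)=\eta$ gives a solution of this system, and different values of $\mu$ give different solutions. These solutions are nonsingular. Indeed, by Proposition 4.1, a vector in the kernel of the Jacobian has the form $\delta\mu(\dot X,\dot y)$, and $0=H\bullet\delta X=\delta\mu\,\dot\phi(\mu)$ forces $\delta\mu=0$.

By the multihomogeneous Bézout theorem [11], $s+t$ equations of bidegree at most $(1,1)$ have at most $\binom{s+t}{t}$ isolated solutions in $\mathbb C^s\times\mathbb C^t$. Thus $\phi$ takes almost every value at most $\binom{N-1}{m}$ times. By Proposition 2.1, $|\phi|\le\mathcal K(d,\mu_0)$ on $(0,\mu_0]$. Therefore

$$\int_0^{\mu_0}|\dot\phi|\,d\mu=\int_{\Re}\#\{\mu\in(0,\mu_0]:\phi(\mu)=\eta\}\,d\eta\le2\binom{N-1}{m}\mathcal K(d,\mu_0).$$

This bound also holds when $\phi$ is constant. Summing it over an orthonormal basis of $\mathcal S_n$ proves (2).

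If $d$ is diagonal, then so are $S$ and $X=\mu S^{-1}$. The same argument then applies in the $n$-dimensional space of diagonal matrices.

To prove (3), let $U:=X^{-1/2}\dot XX^{-1/2}$. From $\dot S=X^{-1}-\mu X^{-1}\dot XX^{-1}$ and $\dot X\bullet\dot S=0$ we obtain $\mu\|U\|^2=\mathrm{trace}(U)\le\sqrt n\|U\|$. Hence $\|\dot X\|\le\|X\|\,\|U\|\le\sqrt n\,\mathcal K(d,\mu_0)/\mu$, and (3) follows by integration. ∎

## 5. Proof of the lower bound.

In this section we construct a cone described by matrices of order $O(k)$ and establish its properties in Propositions 5.1–5.4. We then derive Theorem 3.2 from them.

Fix $k\ge1$ and put $r:=k^2$. Define scales $\gamma_1>\beta_1>\gamma_2>\dots>\beta_r>\gamma_{r+1}$ by

$$\gamma_{r+1}:=10^4r,\qquad\beta_l:=\gamma_{l+1}^{16},\qquad\gamma_l:=\beta_l^{16}\qquad(l=r,\dots,1). \tag{5}$$

For a string $\varepsilon\in\{0,1\}^r$, let

$$a_0:=1,\qquad a_l:=a_{l-1}\beta_l^{\varepsilon_l},\qquad a=a(\varepsilon):=a_r.$$

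Downward induction gives $\prod_{i>l}\beta_i\le\gamma_{l+1}$. Consequently,

$$a_l\le a\le\gamma_{l+1}a_l\qquad(l=1,\dots,r). \tag{6}$$

If two strings first differ in position $l$, their values of $a$ differ by a factor of at least $\beta_l/\gamma_{l+1}\ge10$.

**Packing vectors into matrices.** List the cells of $\{1,\dots,k\}^2$ as $(i_l,j_l)$, $l=1,\dots,r$, so that $i_l+j_l$ is nonincreasing in $l$. For $v,x,u\in\Re^r$ we use the following notation.

- $R(v)$ is the $k\times k$ matrix with entry $v_l$ in position $(i_l,j_l)$.
- $Y(x)$ is the $k\times k$ matrix with entry $\gamma_l^4x_l$ in position $(i_l,j_l)$.
- $Z(u)$ is the $k\times(2k-1)$ matrix, with columns indexed by $1-k,\dots,k-1$, that has entry $\gamma_l^{-2}u_l$ in position $(i_l,\,i_l-j_l)$ and zeros elsewhere.
- For a $k\times(2k-1)$ matrix $G$ indexed in the same way, $[G]_l$ is its entry in position $(j_l,\,i_l-j_l)$.

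PROPOSITION 5.1. *For all $x,u\in\Re^r$ and all $l$,*

$$\left|\,[Y(x)^TZ(u)]_l-\gamma_l^2x_lu_l\,\right|\le\gamma_l\,|x|_{\max}|u|_{\max}.$$

*Proof.* The entry in question is a sum over the rows $i_l+s$ of $Y(x)$ and $Z(u)$. Such a row contributes only if both $(i_l+s,\,j_l)$ and $(i_l+s,\,j_l+s)$ are cells. If their indices are $l'$ and $l''$, respectively, the contribution is $\gamma_{l'}^4\gamma_{l''}^{-2}x_{l'}u_{l''}$. For $s=0$ this equals $\gamma_l^2x_lu_l$.

If $s>0$, then $l''<l'$, so $\gamma_{l'}^4\gamma_{l''}^{-2}\le1$. If $s<0$, then $l'>l$, so $\gamma_{l'}^4\gamma_{l''}^{-2}\le\gamma_{l+1}^4$. There are fewer than $k$ terms with $s\ne0$, and $k\gamma_{l+1}^4\le\gamma_l$. ∎

We also need to bound $r$ numbers by one small matrix inequality. Let

$$B(v,\tau):=\begin{pmatrix}k\tau I_k&R(v)\\R(v)^T&k\tau I_k\end{pmatrix}.$$

This matrix is positive semidefinite exactly when the largest singular value of $R(v)$ is at most $k\tau$. Hence

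$$|v|_{\max}\le\tau\ \Longrightarrow\ B(v,\tau)\succeq0\ \Longrightarrow\ |v|_{\max}\le k\tau. \tag{7}$$

**The cone.** Let $\omega$ denote the following collection of variables:

- scalars $\tau_{-2},\dots,\tau_4$;
- vectors $u_{-1},\dots,u_3\in\Re^r$, with components $u_{p,l}$;
- matrices $D_p\in\mathcal S_k$, $F_p\in\mathcal S_{2k-1}$, and $G_p\in\Re^{k\times(2k-1)}$, for $p=-1,0,1,2$.

For $l=1,\dots,r$, define the following linear functions of $\omega$:

$$x_1:=q_1:=\tau_0,\qquad x_{l+1}:=x_l+(\beta_l-1)u_{1,l},\qquad q_{l+1}:=q_l+(\beta_l^2-1)u_{2,l},$$

$$w_{-1,l}:=\frac{\tau_0-u_{0,l}}{\gamma_{l+1}},\qquad w_{p,l}:=u_{p+1,l}\quad(p=0,1,2),$$

$$e_{p,l}:=\gamma_l^{-1}[G_p]_l-\gamma_lw_{p,l}\quad(p=-1,0,1,2),\qquad \hat u_l:=\beta_l^3u_{3,l}.$$

Write $x:=(x_1,\dots,x_r)$. Let $\mathcal Q$ be the set of all $\omega$ that satisfy

$$\tau_1=x_{r+1},\qquad B(x,\tau_1)\succeq0,\qquad B(\hat u,\tau_3)\succeq0, \tag{8}$$

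$$\begin{pmatrix}\tau_{p-1}&\tau_p\\\tau_p&\tau_{p+1}\end{pmatrix}\succeq0\qquad(p=-1,\dots,3), \tag{9}$$

and, for $p=-1,0,1,2$,

$$B(u_p,\tau_p)\succeq0,\qquad B(e_p,\tau_{p+1})\succeq0, \tag{10}$$

$$\begin{pmatrix}\tau_0I_k&Y(x)&Z(u_p)\\Y(x)^T&D_p&G_p\\Z(u_p)^T&G_p^T&F_p\end{pmatrix}\succeq0,\qquad\mathrm{trace}(D_p)=\sum_{l=1}^r\gamma_l^8q_l,\qquad\mathrm{trace}(F_p)=r\tau_{2p}. \tag{11}$$

The set $\mathcal Q$ is a closed convex cone. Besides homogeneous linear equations, its description has ten blocks of order $2k$, five of order $2$, and four of order $4k-1$. Their total order is $36k+6$.

PROPOSITION 5.2. *The cone $\mathcal Q$ has the following properties.*

1. *For every $\varepsilon\in\{0,1\}^r$ there is a point $\omega(\varepsilon)\in\mathcal Q$ at which $\tau_p=a(\varepsilon)^p$ for all $p$ and $q_l=x_l^2$ for all $l$.*
2. *If $\omega\in\mathcal Q$ and $\tau_{-2}=\tau_4=0$, then $\omega=0$.*

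*Proof.* For the first statement, set $\tau_p=a^p$ and

$$u_{p,l}=\varepsilon_la_{l-1}^p\quad(p=0,1,2,3),\qquad u_{-1,l}=\frac{1-\varepsilon_l}{\gamma_{l+1}a_{l-1}}.$$

Then $x_l=a_{l-1}$, $q_l=a_{l-1}^2$, and $w_{p,l}=x_lu_{p,l}$. By (6), we have $|x|_{\max}\le a$, $|u_p|_{\max}\le a^p$, and $\hat u_l=\varepsilon_la_l^3\le a^3$.

Write $Y=Y(x)$ and $Z=Z(u_p)$. Choose $D_p=Y^TY$, $G_p=Y^TZ$, and $F_p=Z^TZ+cI$, where $c$ makes the trace equal to $ra^{2p}$. Since $\|Z\|^2\le ra^{2p}$, we have $c\ge0$, and so (11) holds. Proposition 5.1 gives $|e_p|_{\max}\le a^{p+1}$. Conditions (8) and (10) now follow from (7), and (9) is clear.

For the second statement, (9) forces every $\tau_p$ to vanish. By (7), (8), and (10), every $u_p$ then vanishes. The matrices in (11) are positive semidefinite with trace zero, so they vanish as well. ∎

At a general point of $\mathcal Q$ the equations $w_{p,l}=x_lu_{p,l}$ hold only approximately. To estimate the errors, define, for $\omega\in\mathcal Q$ with $\tau_0=1$,

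$$V(\omega):=\sum_{l=1}^r\gamma_l^8\,(q_l-x_l^2).$$

PROPOSITION 5.3. *Let $\omega\in\mathcal Q$ with $\tau_0=1$. Then $V(\omega)\ge0$, and for $p=-1,0,1,2$ and all $l$,*

$$|w_{p,l}-x_lu_{p,l}|\le\gamma_l^{-1}\left(k\tau_{p+1}+k\sqrt{V(\omega)\tau_{2p}}+k^2\tau_1\tau_p\right).$$

*Proof.* Write $Y=Y(x)$ and $Z=Z(u_p)$. Taking a Schur complement in (11) gives

$$\begin{pmatrix}D_p-Y^TY&G_p-Y^TZ\\(G_p-Y^TZ)^T&F_p-Z^TZ\end{pmatrix}\succeq0.$$

The first diagonal block has trace $V(\omega)$, and the second has trace at most $r\tau_{2p}$. Thus $V(\omega)\ge0$, and every entry of $G_p-Y^TZ$ is at most $k\sqrt{V(\omega)\tau_{2p}}$ in absolute value. Now

$$\gamma_l^2(w_{p,l}-x_lu_{p,l})=-\gamma_le_{p,l}+[G_p-Y^TZ]_l+\left([Y^TZ]_l-\gamma_l^2x_lu_{p,l}\right).$$

By (7), the first term is at most $\gamma_lk\tau_{p+1}$ in absolute value. By Proposition 5.1 and (7), the last is at most $\gamma_lk^2\tau_1\tau_p$. Dividing by $\gamma_l^2$ completes the proof. ∎

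The next proposition is the main step. It says that, in the section $\tau_0=1$, the projection of $\mathcal Q$ onto $(\tau_{-2},\tau_4)$ has an approximate corner at each of the $2^r$ points $(a^{-2},a^4)$.

PROPOSITION 5.4. *Let $\varepsilon\in\{0,1\}^r$ and $a=a(\varepsilon)$. Suppose that $\omega\in\mathcal Q$ satisfies*

$$\tau_0=1,\qquad\tau_{-2}\le20a^{-2},\qquad\tau_4\le20a^4. \tag{12}$$

*Then $\tau_{-2}\ge0.99\,a^{-2}$ and $\tau_4\ge0.99\,a^4$.*

*Proof.* By (9) and $\tau_0=1$, the sequence $\tau_p$ is positive and log-convex. Hence

$$\tau_1^p\le\tau_p\le20a^p\qquad(p=-2,\dots,4). \tag{13}$$

We will prove the following implication for every $\omega\in\mathcal Q$ satisfying (12):

$$V(\omega)\le a^2\quad\Longrightarrow\quad V(\omega)\le\tfrac12a^2\ \text{ and }\ |\tau_1/a-1|\le2\cdot10^{-4}. \tag{14}$$

This is enough. The segment from $\omega(\varepsilon)$ to the given point lies in $\mathcal Q$ and satisfies (12). Along it, $V$ is continuous, starts at zero, and by (14) takes no value in $(a^2/2,a^2]$. Therefore $V\le a^2/2$ on the whole segment. The second conclusion of (14) then applies to the given point, and the proposition follows from the left inequality in (13).

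Assume now that $V(\omega)\le a^2$. By Proposition 5.3, (13), and (5),

$$|w_{p,l}-x_lu_{p,l}|\le\frac{425k^2}{\gamma_l}\,a^{p+1}\le\beta_l^{-15}a^{p+1}\qquad(p=-1,0,1,2). \tag{15}$$

Let $\Delta_l:=(q_{l+1}-x_{l+1}^2)-(q_l-x_l^2)$. We show by induction on $l=1,\dots,r$ that

$$x_{l+1}=x_l\beta_l^{\varepsilon_l}(1+\delta_l)\ \text{ with }\ |\delta_l|\le\frac{10^{-4}}r,\qquad\text{and}\qquad|\Delta_l|\le\frac{\gamma_{l+1}^5}{\beta_l}\,a^2. \tag{16}$$

Fix $l$ and assume (16) for all smaller indices. Since $x_1=1$, this gives $\frac12\le x_l/a_{l-1}\le2$. Abbreviate $\beta:=\beta_l$ and $\gamma:=\gamma_{l+1}$, so that $\beta=\gamma^{16}$ and $\gamma\ge10^4k^2$. By (6), $a\le2\beta\gamma x_l\le\beta^2x_l$. Put $t_p:=u_{p,l}/x_l^p$ for $p=0,1,2,3$. Then (15) yields

$$|t_{p+1}-t_p|\le\beta^{-9}\qquad(p=0,1,2). \tag{17}$$

The definitions of $x_{l+1}$ and $q_{l+1}$ give

$$x_{l+1}=x_l\bigl(1+(\beta-1)t_1\bigr),\qquad\Delta_l=x_l^2\left[(\beta-1)^2t_1(1-t_1)+(\beta^2-1)(t_2-t_1)\right].$$

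In particular,

$$|\Delta_l|\le\beta^2x_l^2\left(|t_1(1-t_1)|+\beta^{-9}\right). \tag{18}$$

We distinguish two cases.

(i) *$\varepsilon_l=0$.* By (6), $a\le2\gamma x_l$. From (7), (8), and (13),

$$\beta^3|u_{3,l}|\le20ka^3\le160k\gamma^3x_l^3.$$

Together with (17), this gives $|t_1|\le160k\gamma^3\beta^{-3}+2\beta^{-9}\le\gamma^4\beta^{-3}$. Hence $|\delta_l|\le\gamma^4\beta^{-2}\le1/\gamma$. Since $x_l\le2a$, inequality (18) gives

$$|\Delta_l|\le4a^2\left(2\gamma^4\beta^{-1}+\beta^{-7}\right)\le\gamma^5a^2/\beta.$$

(ii) *$\varepsilon_l=1$.* Now $x_l\le2a_{l-1}\le2a/\beta$. From (7), (10), and (13) we have $|u_{-1,l}|\le20k/a$. Applying (15) with $p=-1$,

$$|1-t_0|=\gamma\,|w_{-1,l}|\le\gamma\left(40k\beta^{-1}+\beta^{-15}\right).$$

Together with (17), this gives $|1-t_1|\le\gamma^2/\beta$. Hence $|\delta_l|=(1-1/\beta)|1-t_1|\le1/\gamma$. Since $\beta x_l\le2a$, inequality (18) gives

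$$|\Delta_l|\le4a^2\left(2\gamma^2\beta^{-1}+\beta^{-9}\right)\le\gamma^5a^2/\beta.$$

In both cases (16) follows, because $1/\gamma\le10^{-4}/r$.

By (8) and (16), $\tau_1/a=\prod_l(1+\delta_l)$, which lies within $2\cdot10^{-4}$ of $1$. Finally, $q_1-x_1^2=0$, and so

$$V(\omega)=\sum_{l=1}^{r-1}\Bigl(\sum_{j=l+1}^r\gamma_j^8\Bigr)\Delta_l\le a^2\sum_{l=1}^{r-1}\frac{r\gamma_{l+1}^{13}}{\beta_l}=a^2\sum_{l=1}^{r-1}\frac r{\gamma_{l+1}^3}\le\frac{a^2}2.$$

This proves (14). ∎

We can now convert the corners into oscillations of a central trajectory.

*Proof of Theorem 3.2.* Let $n$ and $k$ be as in the theorem, and put $\nu:=n-1$, so that $\nu\ge180k+40\ge220$.

*Step 1: the program.* Let $\mathcal W$ be the linear span of $\mathcal Q$. Assemble the blocks in (8)–(11) into one block-diagonal matrix depending linearly on $\omega\in\mathcal W$. Let $M(\omega)$ be its restriction to the orthogonal complement of the kernel common to all $\omega\in\mathcal Q$. Then $M$ has order $n_0\le36k+6$, and

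$$\mathcal Q=\{\omega\in\mathcal W:M(\omega)\succeq0\}.$$

A suitable finite sum of points of $\mathcal Q$ has $M(\omega)\succ0$ and $\tau_0>0$. The map $M$ is injective on $\mathcal W$: if $M(\omega)=0$, then $\pm\omega\in\mathcal Q$, so $\tau_{-2}=\tau_4=0$ and Proposition 5.2 applies.

Let $h:=\nu-n_0-2$, and observe that $h\ge\frac45\nu$. With two additional scalar variables $f$ and $g$, define the matrix of order $n$

$$W(\omega,g,f):=\mathrm{diag}\bigl(M(\omega),\ \tau_0I_h,\ g-\tau_{-2},\ f-\tau_4,\ 1-f\bigr),$$

and consider the program

$$\min\{g:\ W(\omega,g,f)\succeq0,\ \omega\in\mathcal W\}. \tag{19}$$

This program is strictly feasible, as one sees by taking a small multiple of the point just found, $f=\frac12$, and $g=1$. By Proposition 5.2 and compactness, there is a constant $c$ such that $\|\omega\|\le c(\tau_{-2}+\tau_4)$ on $\mathcal Q$. On the feasible set we therefore have $g\ge0$, $0\le f\le1$, and $\|\omega\|\le c(g+1)$.

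It follows that, for each $\mu>0$, the strictly convex function $g/\mu-\ln\det W$ has a unique minimizer, which depends continuously on $\mu$. From now on $(\omega,g,f)$ denotes this minimizer, and $W_\mu$ the corresponding matrix.

*Step 2: the optimality conditions.* Put

$$\alpha:=\frac g\mu,\qquad\zeta:=\frac f{1-f}.$$

The first $\nu$ rows and columns of $W$ form a matrix $\hat W$ that is linear in $(\omega,g,f)$. Stationarity in a direction $(\omega',g',f')$ reads

$$\hat W(\omega,g,f)^{-1}\bullet\hat W(\omega',g',f')=\alpha\,\frac{g'}g+\zeta\,\frac{f'}f. \tag{20}$$

Taking the minimizer itself as the direction gives

$$\alpha+\zeta=\nu. \tag{21}$$

Varying $g$ alone gives $g-\tau_{-2}=\mu$, and varying $f$ alone gives $f-\tau_4=1-f$. Thus $\mu\le g\le\nu\mu$ and $\frac12\le f<1$. In particular, the optimal value of (19) is zero. Also, the ratio $f/g$ tends to $0$ as $\mu\to\infty$ and to $\infty$ as $\mu\to0$.

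Now fix $\varepsilon$, let $a=a(\varepsilon)$, and define

$$\bar g:=\frac{a^2g}{\tau_0},\qquad\bar f:=\frac f{a^4\tau_0}.$$

Apply (20) in the direction $(\omega(\varepsilon),a^{-2},a^4)$. Every block contributes a nonnegative amount to the left side, and the block $\tau_0I_h$ contributes $h/\tau_0$. Hence

$$h\le\frac\alpha{\bar g}+\frac\zeta{\bar f}. \tag{22}$$

*Step 3: one oscillation for each string.* Suppose that $f/g$ equals $a^6/10$ or $10a^6$, that is, $\bar f/\bar g\in\{\frac1{10},10\}$. By (21) and (22), $\min\{\bar f,\bar g\}\le\nu/h\le\frac54$. Therefore $\max\{\bar f,\bar g\}\le12.5$.

Since $\tau_{-2}\le g$ and $\tau_4\le f$, the point $\omega/\tau_0$ satisfies (12). Proposition 5.4 then gives $\bar f,\bar g\ge0.99$. If $\bar g=10\bar f$, inequality (22) yields

$$\zeta\ge0.99h-\frac\alpha{10}\ge0.69\nu.$$

If $\bar f=10\bar g$, it yields $\alpha\ge0.69\nu$ in the same way. By (21), we conclude that

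$$\frac fg=\frac{a^6}{10}\ \Longrightarrow\ \zeta\ge0.69\nu,\qquad\qquad\frac fg=10a^6\ \Longrightarrow\ \zeta\le0.31\nu. \tag{23}$$

Distinct values of $a(\varepsilon)$ differ by a factor of at least $10$. When the $J=2^{r+1}$ numbers $a(\varepsilon)^6/10$ and $10a(\varepsilon)^6$ are listed in increasing order, the two types therefore alternate. Let $\hat\mu_j$ be the largest $\mu$ at which $f/g$ equals the $j$th number in the list. By continuity and the limits found in Step 2, these parameters exist and are strictly decreasing. Writing $\zeta_j$ for the value of $\zeta$ at $\hat\mu_j$, we obtain from (21) and (23) that

$$0.69\nu\le\zeta_j\le\nu\quad(j\text{ odd}),\qquad 0<\zeta_j\le0.31\nu\quad(j\text{ even}). \tag{24}$$

*Step 4: normalization.* Let $T:=W_{\hat\mu_1}$, and make the change of variables

$$X:=n^{-1/2}\,T^{-1/2}\,W\,T^{-1/2}.$$

The matrices $W(\omega,g,f)$ form an affine space. Its image is a proper affine subspace of $\mathcal S_n$ containing $E=I/\sqrt n$, and so it can be written as $\{X:AX=AE\}$ with orthonormal $A_1,\dots,A_m$. Let $d:=(A,AE,E)$. Proposition 2.2 gives the asserted bounds on $\|d\|$, $\mathcal C(d)$, and $\mathcal K(d,1/n)$.

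Stationarity at $\hat\mu_1$ says that $g-\hat\mu_1T^{-1}\bullet W$ is constant on the affine space. Moreover, $T^{-1}\bullet W=n\,E\bullet X$, and (19) has optimal value zero. Hence, on the whole affine space,

$$g=n\hat\mu_1\bigl(E\bullet X-z^*(d)\bigr).$$

Since $\ln\det W-\ln\det X$ is constant, the image of $W_\mu$ is $X(d,\mu/(n\hat\mu_1))$. Set $\mu_j:=\hat\mu_j/(n\hat\mu_1)$, so that $\mu_1=1/n$. The last diagonal block of $W_\mu$ is the scalar $1-f=1/(1+\zeta)$. Consequently,

$$\sqrt n\,X(d,\mu_j)_{nn}=\frac{1+\zeta_1}{1+\zeta_j},\qquad\theta(d,\mu_j)=\frac{\nu-\zeta_j}{\nu+1}.$$

We now use (24) and $\nu\ge220$. For odd $j$, the first quantity is at most $(1+\nu)/(1+0.69\nu)<\frac32$, and the second is less than $0.31$. For even $j$, the first is at least $(1+0.69\nu)/(1+0.31\nu)>2$, and the second is at least $0.69\nu/(\nu+1)>\frac23$.

Each of the $J-1\ge2^{k^2}$ intervals $[\mu_{j+1},\mu_j]$ thus contributes at least $1/(2\sqrt n)$ to the length, which proves (4). ∎
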